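# Model-based ROC (mROC) curves and surfaces: sharp bounds on miscalibration and the extension to categorical outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Sadatsafavi, Saha-Chaudhuri and Petkau proved, under continuity assumptions, that a binary risk model is calibrated if it is calibrated in the mean and its ROC curve equals its model-based ROC (mROC) curve. Their theorem does not cover approximate agreement, and they left categorical outcomes for future work.

**Methods:** We compare the two curves after transferring the mROC curve to the true prevalence. For $K$ categories, we define an mROC surface and relate it to the log-loss through random class weights.

**Results:** For binary outcomes, let $A$ be the error in mean risk, $B$ the area between the curves, and $p$ the prevalence. The cumulative calibration error is always at most $A+\sqrt{p(1-p)B}$. If the calibration curve is non-decreasing, the Integrated Calibration Index is at most $A+2\sqrt{p(1-p)B}$. All coefficients are optimal. For every $K\ge3$, the direct analogue of the binary theorem is false: mean calibration and equal surfaces do not imply calibration. One additional scalar inequality on the log-loss makes the conditions necessary and sufficient, even if the ROC surface is only required to lie nowhere above the mROC surface. We prove a quantitative version with constants independent of $K$ and an optimal exponent.

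**Conclusion:** mROC analysis bounds the amount of miscalibration and extends to any number of categories, without continuity assumptions.

## Background

A risk model is moderately calibrated if individuals who receive the same prediction experience the outcome with the predicted probability (1). Sadatsafavi et al (2) connected this property to the ROC plot. Their mROC curve is obtained by replacing the observed responses with responses drawn from the predicted risks. Their main theorem states that mean calibration and equality of the ROC and mROC curves together imply moderate calibration. The proof assumes that the predicted risk has a continuous, strictly increasing distribution function and that true risks lie strictly between 0 and 1. They proposed testing calibration through the error in mean risk and the area between the curves, and suggested an extension to categorical outcomes.

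Later tuning-free methods for binary outcomes use cumulative prediction errors (3,4). A parallel literature compares Lorenz and concentration curves (5,6), or observed and model-implied cumulative accuracy profiles (7). In particular, Burakov (7) states the exact binary characterization in those coordinates, for discrete predictions. We are not aware of bounds that convert the two mROC discrepancies into a calibration error.

For categorical outcomes, calibration of each predicted probability separately is weaker than calibration of the whole vector (8); Resin et al (9) give a recent hierarchy of such notions. Comparing actual and predicted performance decision rule by decision rule is a known route to calibration (10). An ROC surface (11,12) carries less information, because it does not record which rule produced which point. To our knowledge, it was not known whether it can certify calibration.

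In this work we strengthen the theorem of (2) to sharp inequalities, show that its direct analogue fails for three or more categories, and prove a replacement that holds for every number of categories.

## Notation and context

All quantities refer to the validation population. The prediction is $S$, the response is $Y$, and $Y^*$ is a response drawn from the predicted risks. The distribution of $S$ is arbitrary.

For a binary outcome, $S\in[0,1]$ and $\pi(s)=P(Y=1\mid S=s)$. We assume that $p=E(Y)$ and $m=E(S)$ lie in $(0,1)$. The ROC and mROC curves are the ROC curves of $S$ for $Y$ and for $Y^*$, interpolated linearly across ties. As in (2),

$$A=|p-m|,\qquad B=\int_0^1|ROC(t)-mROC(t)|\,dt.$$

For a categorical outcome $Y\in\{1,\dots,K\}$, $K\ge2$, the prediction $S=(S_1,\dots,S_K)$ is a probability vector and $\pi_k(s)=P(Y=k\mid S=s)$. We assume that all $p_k=P(Y=k)$ and $m_k=E(S_k)$ are positive.

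In both settings, "calibration" means $\pi(S)=S$ almost surely, and "mean calibration" means $p=m$.

## The connection between the mROC curve and the amount of miscalibration

For a binary outcome, consider the maximal cumulative calibration error (3,4) and the Integrated Calibration Index (13):

$$C=\sup_{t\in\mathbb R}\big|E[(Y-S)I(S>t)]\big|,\qquad ICI=E|\pi(S)-S|.$$

**Theorem 1.**

*(a) For every population, $C\le A+\sqrt{p(1-p)B}$.*

*(b) If $\pi$ is non-decreasing, then $ICI\le A+2\sqrt{p(1-p)B}$.*

*(c) If $B=0$, then either $\pi(S)\ge S$ almost surely or $\pi(S)\le S$ almost surely. Hence $ICI=A$.*

*For each $p$, none of the coefficients in (a) and (b) can be lowered.*

The proof is in ***Supplementary Material – Section 1***. The case $A=B=0$ is the theorem of (2) without its regularity conditions. Part (c) describes what equality of the curves means on its own: the model errs in one direction only, and the error in mean risk accounts for all of its miscalibration. Part (b) implies the simple bound $ICI\le A+\sqrt B$.

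## The model-based ROC (mROC) surface

For positive class weights $w=(w_1,\dots,w_K)$, let $\delta_w$ be the category maximizing $w_kS_k$, with ties broken at random. Its actual and model-based correct-classification probabilities are

$$ROC_k(w)=P(\delta_w=k\mid Y=k),$$

$$mROC_k(w)=P(\delta_w=k\mid Y^*=k)=E[S_kI(\delta_w=k)]/m_k.$$

The ROC surface (12) is the set of vectors $ROC(w)$. We define the mROC surface as the set of vectors $mROC(w)$. Equality of surfaces means equality of these sets, so a common point may come from different weights.

Let $V(w)=E(\max_k w_kS_k)$ and

$$\mathcal R=\Big\{x\in[0,1]^K:\ \sum_k w_km_kx_k\le V(w)\text{ for all }w\Big\}.$$

Every mROC point belongs to $\mathcal R$ and attains equality at its own $w$. Thus $\mathcal R$ is the convex region beneath the mROC surface, the model-based version of the ROC body studied in (14). We say that the ROC surface is *nowhere above* the mROC surface if it is contained in $\mathcal R$.

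Each category also has a *one-versus-rest* ROC curve and mROC curve, those of the prediction $S_k$ for the binary response $I(Y=k)$.

## The connection between the mROC surface and model calibration

Write $\|x\|_w=\sum_kw_km_k|x_k|$. Let $W_k=1/Z_k$, where $Z_1,\dots,Z_K$ are standard exponential variables, independent of each other and of everything else. Define

$$D=E\,\|ROC(W)-mROC(W)\|_W\qquad\text{(calibration error)},$$

$$B^+=E\min_{x\in\mathcal R}\|ROC(W)-x\|_W\qquad\text{(excess over the mROC surface)},$$

$$L=\sum_km_k\big\{E(-\log S_k\mid Y=k)-E(-\log S_k\mid Y^*=k)\big\}\qquad\text{(log-loss gap)}.$$

Each may equal $+\infty$. The quantity $D$ compares actual and predicted performance at the *same* weights, and is a multi-category cumulative calibration error. In contrast, $B^+$ vanishes whenever the ROC surface is nowhere above the mROC surface. Under mean calibration, $L$ is the actual log-loss minus the log-loss that the model predicts for itself.

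**Theorem 2.** *Let $K\ge2$.*

*(a) We have $L+B^+\ge0$ and*

$$D\le L+2B^++\sqrt{8(L+B^+)}.$$

*Moreover, $D=0$ if and only if $\pi_k(S)=(p_k/m_k)S_k$ almost surely for every $k$.*

*(b) The following are equivalent:*

1. *The model is calibrated.*
2. *Mean calibration holds, the ROC and mROC surfaces are equal, and each one-versus-rest ROC curve equals its mROC curve.*
3. *Mean calibration holds, the ROC surface is nowhere above the mROC surface, and each one-versus-rest ROC curve is nowhere below its mROC curve.*
4. *Mean calibration holds, the ROC surface is nowhere above the mROC surface, and $L\le0$.*

*(c) If $S_1,\dots,S_K$ are linearly independent as random variables, mean calibration can be omitted from condition 4.*

The proof is in ***Supplementary Material – Section 2***. For $K=2$ and the assumptions of (2), the surface and the two curves in condition 2 are reflections of a single curve. The equivalence of conditions 1 and 2 is then the theorem of (2).

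Part (c) applies, for example, whenever $S$ has a density on the simplex. In that case one ROC comparison and one scalar inequality characterize calibration, whatever the number of categories.

The scalar inequality has a familiar meaning. Suppose that mean calibration holds, predictions are positive and $L$ is finite. Consider recalibrating with a common slope $\beta$, which replaces $S_k$ by $S_k^\beta/\sum_jS_j^\beta$. The derivative of the expected log-likelihood at $\beta=1$ is $-L$, so a calibration slope of one gives $L=0$. A model with correct means and slope one is therefore calibrated unless its ROC surface rises above its mROC surface somewhere.

## Why neither the curves nor the surface suffice alone

That the curves do not suffice can be seen from a stylized example of the type given in (8). Let $S$ be uniform on the six permutations of $(0.2,0.3,0.5)$. Let $\pi(S)=S\pm(-0.1,0.1,0)$, with the plus sign for even permutations. Each value of each $S_k$ arises from one even and one odd permutation. Hence mean calibration holds and all one-versus-rest curves equal their mROC curves. The surface reveals the miscalibration: at $w=(2,2,1)$, the ROC point is $(0.70,0.70,0)$ and the mROC point is $(0.65,0.65,0)$.

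The surface does not suffice either, even under smoothness conditions like those of (2).

**Theorem 3.** *For every $K\ge3$ there are populations, indexed by small $t>0$ and sharing one distribution of $S$, in which mean calibration holds and the ROC and mROC surfaces are equal, but*

$$D\ge ct,\qquad 0<L\le c't^2$$

*for constants $c,c'>0$. In particular, the model is not calibrated. For $K=3$, $S$ has a smooth positive density on the open simplex, and the true risks $\pi_k$ are continuous and positive there.*

The construction is in ***Supplementary Material – Section 3***. It shows that the inequality $L\le0$ cannot be removed from Theorem 2. Since $B^+=0$ in these populations, it also shows that the square root in Theorem 2(a) cannot be replaced by a higher power for any $K\ge3$.

The difference between two and three categories is geometric. To first order, the ROC surface does not move when the calibration error, weighted by the density of $S$, is a divergence-free field with compact support in the simplex. An interval carries no such non-zero field, but a triangle carries many. The main work in the proof is to correct these perturbations so that the surfaces coincide exactly.

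## Discussion

Theorem 1 turns the two discrepancies of (2) into guarantees on established calibration metrics. Its sharpness also gives a caution: a small area $B$ can conceal miscalibration of order $\sqrt B$. Theorems 2 and 3 settle the categorical extension for the surface of correct-classification probabilities. The binary statement does not carry over, and one scalar condition repairs it.

Several ingredients come from earlier work. The proof of Theorem 1 compares ROC curves along lines of slope $-(1-p)/p$, as do Dimitriadis et al (15), and uses an inequality of Stein (16). The log-loss formula behind Theorem 2 is a multi-category form of a classical binary mixture representation (17), derived from the exponential-race description of categorical sampling (18). Comparing a realized score with its model-based expectation is also classical (19). The proof of Theorem 3 uses Bogovskii's solution of the divergence equation (20).

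Our results concern populations, and we have not developed sampling theory for $L$ or $B^+$. We do not claim that the constant 8 in Theorem 2 is optimal. Grouped event times are categorical outcomes and are covered, but censoring is not addressed.

# Supplementary Material

## Section 1: Sharp bounds for binary outcomes

Let $U$ be uniform on $(0,1)$, and let $q$ be a non-increasing function such that $q(U)$ has the distribution of $S$. Put $r=\pi\circ q$, $Q(v)=\int_0^vq$ and $R(v)=\int_0^vr$. Then

$$ICI=\|r-q\|_1,\qquad E[(Y-S)I(S>t)]=R(v)-Q(v)\ \text{ at }v=P(S>t).\tag{S1}$$

**Lemma 1:** There is a non-increasing $g:(0,1)\to[0,1]$ with integral $p$ such that:

- $g\ge q$ if $p\ge m$, and $g\le q$ if $p\le m$. In particular, $\|g-q\|_1=A$.
- The function $H(v)=\int_0^v(r-g)$ satisfies $\|H\|_1=p(1-p)B$.
- If the ROC curve is nowhere below the mROC curve, then $H\ge0$.

**Proof:** As $v$ runs over $[0,1]$, the ROC and mROC curves are traced by

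$$\Big(\frac{v-R(v)}{1-p},\frac{R(v)}p\Big)\quad\text{and}\quad(x(v),y(v))=\Big(\frac{v-Q(v)}{1-m},\frac{Q(v)}m\Big).$$

The linear map $\Lambda(x,y)=((1-p)x+py,\ py)$ has determinant $p(1-p)$ and sends the ROC curve to the graph of $R$. Along the mROC curve, its first coordinate is

$$\sigma(v)=(1-p)x(v)+py(v)=v+(p-m)\{y(v)-x(v)\}.$$

The derivative $\sigma'=pq/m+(1-p)(1-q)/(1-m)$ is bounded away from zero and infinity. So $\sigma$ is a bi-Lipschitz increasing bijection of $[0,1]$, and $\Lambda$ sends the mROC curve to the graph of $v\mapsto\int_0^vg$, where

$$g(\sigma(v))=\phi(q(v)),\qquad\phi(s)=\frac{ps/m}{ps/m+(1-p)(1-s)/(1-m)}.$$

Since $\phi$ is increasing, $g$ is non-increasing. Its values lie in $[0,1]$ and its integral is $py(1)=p$.

Concavity of $Q$ gives $Q(v)\ge mv$, so $y\ge x$. If $p\ge m$, then $\sigma(v)\ge v$ and $\phi(s)\ge s$, and therefore

$$g(\sigma(v))\ge q(v)\ge q(\sigma(v)).$$

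If $p\le m$, these inequalities are reversed.

Finally, each line $(1-p)x+py=v$ crosses each of the two non-decreasing curves once. Within the unit square, the points of the line beneath a curve are those below the crossing point. Thus $\Lambda$ preserves the ordering of the curves and maps the region between them onto the region between the two graphs. This proves the last two assertions. ∎

**Proof of Theorem 1:** The function $H$ is 1-Lipschitz and vanishes at 0 and 1. The region under $|H|$ therefore contains a triangle of height $\max|H|$ and base $2\max|H|$, so $(\max|H|)^2\le\|H\|_1$. Since $|R-Q|\le|H|+A$, part (a) follows from (S1) and Lemma 1.

For (b), we use Stein's inequality (16): if $f,f',f''$ are integrable on $\mathbb R$, then $\|f'\|_1^2\le2\|f\|_1\|f''\|_1$. Extend $r$ and $g$ by 1 to the left of $(0,1)$ and by 0 to the right, and extend $H$ by zero. Both $r$ and $g$ are non-increasing, so $H'=r-g$ has total variation at most 2. Applying the inequality to mollifications of $H$ and passing to the limit gives $\|r-g\|_1^2\le4\|H\|_1$. Hence

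$$ICI\le\|g-q\|_1+\|r-g\|_1\le A+2\sqrt{p(1-p)B}.$$

For (c), $B=0$ gives $r=g$ almost everywhere, and $g-q$ has constant sign.

*Sharpness.* A constant prediction has $B=0$ and $C=ICI=A$, so the coefficient of $A$ is optimal.

For the other coefficients take $m=p$, so that $g=q$. Consider any pair $q,r$ with values in $[0,1]$ and integrals $p$, with $q$ non-increasing. Fix a strictly decreasing $q_0$ with values in $[0,1]$ and integral $p$. Let $S=(1-\lambda)q(U)+\lambda q_0(U)$ and $P(Y=1\mid U)=r(U)$. Then $S$ determines $U$, and $\pi$ is non-decreasing if $r$ is non-increasing. As $\lambda\downarrow0$, the quantities $C$, $ICI$ and $p(1-p)B$ tend to $\max|H|$, $\|r-q\|_1$ and $\|H\|_1$, where $H=R-Q$. It therefore suffices to exhibit suitable pairs.

For (a), take a small $l>0$. Let $q$ be the indicator of $(0,p)$ and $r$ the indicator of $(0,p-l)\cup(p,p+l)$. Then $\max|H|=l$ and $\|H\|_1=l^2$.

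For (b), take a short window of length $(2N-1)l$ centred at $p$, with $q=r=1$ to its left and $q=r=0$ to its right. Let $q$ drop by $1/N$ at $N$ points spaced $2l$ apart, the first at distance $l/2$ from the left end. Let $r$ drop by $1/(2N)$ at each end of the window, and by $1/N$ midway between consecutive drops of $q$. In the window, $|r-q|=1/(2N)$ and $H$ is a triangular wave of amplitude $l/(4N)$. Thus

$$\|r-q\|_1=\frac{(2N-1)l}{2N},\qquad\|H\|_1=\frac{(2N-1)l^2}{8N},\qquad\frac{\|r-q\|_1^2}{\|H\|_1}=4-\frac2N.$$

Letting $N\to\infty$ completes the proof. ∎

## Section 2: Necessary and sufficient conditions for categorical outcomes

**Lemma 2:** If $L<\infty$, then $D<\infty$ and $L=E\,\ell(W)$, where

$$\ell(w)=\sum_kw_km_k\{mROC_k(w)-ROC_k(w)\}.$$

**Proof:** Given $S=s$, the category $\delta_W$ minimizes $Z_j/s_j$. If $s_k>0$, the probability that $\delta_W=k$ given $Z_k=t$ is $\exp\{-t(1-s_k)/s_k\}$. By Frullani's integral,

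$$E[W_kI(\delta_W\ne k)\mid S=s]=\int_0^\infty\frac{e^{-t}-e^{-t/s_k}}t\,dt=-\log s_k.$$

If $s_k=0$, the first and last expressions are both infinite. Tonelli's theorem gives

$$E(-\log S_k\mid Y=k)=E[W_k\{1-ROC_k(W)\}],$$

and the same identity holds for $Y^*$ and $mROC_k$. The latter expectation is finite because $-s\log s$ is bounded. If $L<\infty$, the former is finite too, and both assertions follow by subtraction. ∎

**Lemma 3:** Let $M_1\ge M_2$ be the two largest of the numbers $w_kS_k$. For $\varepsilon>0$, put $\rho(w)=E[\{(1+\varepsilon)M_2-M_1\}_+]$. Then $E\rho(W)\le\varepsilon^2/2$.

**Proof:** Take $w=W$ and condition on $S=s$. Then $1/M_1$ and $1/M_2$ are the first two of the independent exponential times $Z_k/s_k$. Condition also on the first time $\tau$ and its index $i$. If $s_i=1$, then $M_2=0$ and there is no contribution. Otherwise, the wait until the second time is exponential with rate $1-s_i$, so its density is at most 1. The conditional expectation is therefore at most

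$$\int_\tau^{(1+\varepsilon)\tau}\Big(\frac{1+\varepsilon}t-\frac1\tau\Big)dt=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\le\frac{\varepsilon^2}2.\qquad∎$$

**Proof of Theorem 2(a):** For the inequalities we may assume $L<\infty$, so that $B^+\le D<\infty$. Fix $w$. Let $x$ minimize $\|ROC(w)-x\|_w$ over the compact set $\mathcal R$, and call the minimum $d(w)$. Put

$$a_k=w_km_k\{x_k-mROC_k(w)\},\qquad a^+=\sum_k(a_k)_+,\qquad n=-\sum_ka_k.$$

Since $x\in\mathcal R$ and $\sum_kw_km_k\,mROC_k(w)=V(w)$, we have $n\ge0$. The definition of $\ell$ gives $n\le\ell(w)+d(w)$. Averaging over $W$ proves $L+B^+\ge0$.

Let $w_k'=(1+\varepsilon)w_k$ if $a_k>0$, and $w_k'=w_k$ otherwise. The inequality defining $\mathcal R$, applied at $w'$, gives

$$\varepsilon a^+-n=\sum_kw_k'm_k\{x_k-mROC_k(w)\}\le E\Big[\max_kw_k'S_k-w'_{\delta_w}S_{\delta_w}\Big]\le\rho(w).$$

The last step holds because $w'_{\delta_w}S_{\delta_w}\ge M_1$, while $w_k'S_k\le(1+\varepsilon)M_2$ for $k\ne\delta_w$. As $\sum_k|a_k|=n+2a^+$, we obtain

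$$\|ROC(w)-mROC(w)\|_w\le d(w)+\Big(1+\frac2\varepsilon\Big)\{\ell(w)+d(w)\}+\frac{2\rho(w)}\varepsilon.$$

Averaging over $W$ and using Lemmas 2 and 3,

$$D\le L+2B^++\frac{2(L+B^+)}\varepsilon+\varepsilon.$$

The infimum over $\varepsilon>0$ is the stated bound.

Now suppose $D=0$. By Fubini's theorem, ties for the maximum have probability zero for almost every $w$. For such $w$, the event $\delta_w=k$ is almost surely the event

$$\{S_k>0\text{ and }S_j/S_k<w_k/w_j\text{ for all }j\ne k\}.$$

This event has the same probability given $Y=k$ as given $Y^*=k$ for almost every $w$, and hence for every $w$ by left-continuity in the thresholds. These probabilities determine the distribution of $S$ on $\{S_k>0\}$, a set of probability one given $Y^*=k$. So $S$ has the same distribution given $Y=k$ as given $Y^*=k$. The densities of these two distributions with respect to that of $S$ are $\pi_k(s)/p_k$ and $s_k/m_k$, which are therefore equal. Conversely, equality of these densities for every $k$ gives $D=0$. ∎

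**Proof of Theorem 2(b) and (c):** Under calibration, $(S,Y)$ and $(S,Y^*)$ have the same distribution, so condition 1 implies condition 2. Condition 2 implies condition 3 because the mROC surface lies in $\mathcal R$.

Assume condition 3, and apply Lemma 1 to $S_k$ and $I(Y=k)$. Mean calibration gives $g=q$, and so $R\ge Q$. By (S1) and $p_k=m_k$,

$$E[I(Y=k)I(S_k\le t)]\le E[S_kI(S_k\le t)]\quad\text{for all }t.$$

Integrating against $dt/t$ over $(0,1)$ gives $E[-I(Y=k)\log S_k]\le E[-S_k\log S_k]$. Summing over $k$ gives $L\le0$, which is condition 4.

If the ROC surface is nowhere above the mROC surface and $L\le0$, then $B^+=0$, and part (a) gives $L=D=0$. Thus $\pi_k(S)=(p_k/m_k)S_k$, which is calibration when $p=m$. If mean calibration is not assumed, summing over $k$ gives $\sum_k(p_k/m_k-1)S_k=0$ almost surely. Linear independence then forces $p=m$. ∎

## Section 3: Miscalibrated models with equal ROC and mROC surfaces

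We first take $K=3$. Let $\Delta$ be the open simplex, with area element $ds=ds_1ds_2$. Both surfaces can be parametrized by $z\in\Delta$ through $w_k=1/z_k$. The rule then selects category $k$ on the cell

$$\{s:\ s_j/s_k<z_j/z_k\text{ for }j\ne k\}.$$

This cell is a rectangle in the *$k$th chart* $\xi=(s_j/s_k)_{j\ne k}$, in which $d\xi=s_k^{-3}ds$. We extend vector fields on $\Delta$ to $(0,\infty)^3$ homogeneously of degree zero, and write $\partial_k=\partial/\partial z_k$.

**Step 1: the distribution of the predictions.** For $\{i,j,k\}=\{1,2,3\}$, put

$$f_k(s)=\frac{2s_is_j}{s_k^3(1-s_k)^3}.$$

Take a smooth partition of unity $\chi_1,\chi_2,\chi_3$ on the closed simplex, with $\chi_k=1$ near vertex $k$ and $\chi_k=0$ where $s_k\le1/4$. Let $S$ have density $f=\kappa\sum_k\chi_kf_k$, where $\kappa$ is the normalizing constant. This function is integrable, positive on $\Delta$, and smooth on the closed simplex away from the vertices.

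Let $T_k(z)=m_k\,mROC_k(w)$, so that $T=\nabla V(w)$. In the $k$th chart, $T_k$ is the integral over a rectangle of a density that is smooth away from the origin and positive in the interior. Hence $T$ is smooth, and the second derivatives of $V$ satisfy $V_{jk}<0$ for $j\ne k$. Homogeneity gives $\sum_kV_{jk}w_k=0$, so

$$\sum_{j,k}V_{jk}x_jx_k=-\sum_{j<k}V_{jk}w_jw_k\Big(\frac{x_j}{w_j}-\frac{x_k}{w_k}\Big)^2.$$

Thus $V(1,w_2,w_3)$ has a positive definite Hessian, and its gradient $(T_2,T_3)$ is a diffeomorphism onto an open set. The rescaled mROC surface $T(\Delta)$ is therefore a smooth graph $T_1=F(T_2,T_3)$. From $\sum_kw_k\,dT_k=0$,

$$\partial F/\partial T_k=-z_1/z_k,\qquad k=2,3.\tag{S2}$$

Near vertex 3, the measure $s_3f\,ds$ equals $2\kappa\xi_1\xi_2(\xi_1+\xi_2)^{-3}d\xi$. Its distribution function is $\kappa\xi_1\xi_2/(\xi_1+\xi_2)$, so $T_3=\kappa w_3/(w_1+w_2)$ for $z$ near that vertex. Integrating in $w_3$ gives

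$$V(w)=V(w_1,w_2,0)+\frac{\kappa w_3^2}{2(w_1+w_2)}.$$

With $\theta=z_1/z_2$ and $\tau=T_3$, it follows that near vertex 3,

$$T=\Big(\gamma_1(\theta)-\frac{\tau^2}{2\kappa},\ \gamma_2(\theta)-\frac{\tau^2}{2\kappa},\ \tau\Big).\tag{S3}$$

Here $(\gamma_1,\gamma_2)$ is the gradient of $V(w_1,w_2,0)$. These functions are smooth, $\gamma_2(\theta)=E[S_2I(S_1/S_2<\theta)]$ is strictly increasing, and $\gamma_1'=-\theta\gamma_2'$. The same description holds near vertex 2, with indices 2 and 3 exchanged.

**Step 2: perturbations that preserve mean calibration.** For a $C^3$ field $u=(u_1,u_2,u_3)$ on $\Delta$ with $\sum_ku_k=0$, define

$$h_k=z_k\partial_ku_k,\qquad\eta_k=\partial_1\partial_2\partial_3u_k.$$

**Lemma 4:** Suppose that $\eta$ has compact support in $\Delta$. Suppose also that each $h_k$ vanishes near the midpoint of the side $z_k=0$, and whenever $\min_jz_j/z_k$ is sufficiently small. If the functions $\pi_k(s)=s_k+\eta_k(s)/f(s)$ are positive, they define a population with $p=m$ and $m_kROC_k=T_k+h_k$.

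**Proof:** The $\pi_k$ sum to one because $\sum_k\eta_k=0$. In the $k$th chart, obtained by setting $z_k=1$, the mixed second derivative of $h_k$ is $\eta_k$. Since $h_k$ vanishes near both axes, it equals the integral of $\eta_k\,d\xi$ over the $k$th cell. As $\eta_k$ is homogeneous of degree $-3$, this measure is $\eta_k(s)\,ds$ on $\Delta$. Hence $P(\delta_w=k,Y=k)=T_k+h_k$.

When $z$ tends to the midpoint of the side $z_k=0$, the cell exhausts $\Delta$. So $\int_\Delta\eta_k\,ds=0$ and $p_k=m_k$. ∎

For such a population, the ROC surface is contained in the mROC surface if

$$N(u):=T_1+h_1-F(T_2+h_2,\,T_3+h_3)$$

is defined and zero throughout $\Delta$. By (S2), the linearization of $N$ at zero is

$$u\mapsto z_1\sum_kh_k/z_k=z_1\operatorname{div}u.\tag{S4}$$

Here $\operatorname{div}u=\sum_k\partial_ku_k$. It equals the planar divergence on $\Delta$, because $u$ is everywhere parallel to the plane of $\Delta$.

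**Step 3: exact solutions near the boundary.** Fix a smooth, non-zero function $b\ge0$ with compact support in $(1,2)$. For small $\alpha=(\alpha_1,\alpha_2)$, let $\psi(\theta)=\theta+(\alpha_1+\alpha_2\theta)b(\theta)$, which maps $[1,2]$ onto itself. Define

$$U_1(\theta)=-\int_\theta^2\frac{\gamma_1(\psi(x))-\gamma_1(x)}x\,dx,\qquad U_2(\theta)=\int_\theta^2\frac{\gamma_2(\psi(x))-\gamma_2(x)}x\,dx,$$

and $U_3=-U_1-U_2$. The field $U(z_1/z_2)$ has

$$h=\big(\gamma_1(\psi(\theta))-\gamma_1(\theta),\ \gamma_2(\psi(\theta))-\gamma_2(\theta),\ 0\big).$$

By (S3), near vertex 3 the point $T+h$ is exactly the point of $T(\Delta)$ with parameters $(\psi(\theta),\tau)$.

Put $c_n=\int x^nb(x)\gamma_2'(x)\,dx$. The Jacobian determinant of $\alpha\mapsto(U_1(1),U_2(1))$ at zero is $c_0^2-c_1c_{-1}$, which is negative by the strict Cauchy–Schwarz inequality. We can therefore choose $\alpha$ as a smooth function of a small parameter $\varepsilon$, with $\alpha(0)=0$, so that

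$$U(\theta)=\varepsilon(2,-1,-1)\ \text{ for }\theta\le1,\qquad U(\theta)=0\ \text{ for }\theta\ge2.$$

Exchanging indices 2 and 3 gives a field $\tilde U(z_1/z_3)$ with the same two constant values. Let $\zeta$ be smooth, equal to 0 on $(0,1/2]$ and to 1 on $[2,\infty)$. Set

$$u^\varepsilon(z)=\zeta(z_3/z_2)\,U(z_1/z_2)+\{1-\zeta(z_3/z_2)\}\,\tilde U(z_1/z_3).$$

This field is smooth in $(\varepsilon,z)$, and $u^0=0$.

For a small fixed $\tau_0$, consider the two *channels*

$$\{1\le z_1/z_2\le2,\ T_3<\tau_0\}\quad\text{and}\quad\{1\le z_1/z_3\le2,\ T_2<\tau_0\},$$

which lead to vertices 3 and 2. Near the first, $u^\varepsilon=U$; near the second, $u^\varepsilon=\tilde U$. Outside the channels and a fixed compact subset of $\Delta$, the field $u^\varepsilon$ is locally constant. So both $N(u^\varepsilon)$ and $\eta$ vanish outside that compact set. Choose an open triangle $\Omega$ that contains the compact set and has its closure in $\Delta$.

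The field $u^\varepsilon$ equals $\varepsilon(2,-1,-1)$ near the open side $z_1=0$, and vanishes near the other two open sides. It is bounded, and its derivatives grow at most like the reciprocal of the distance to the nearest vertex. Apply the divergence theorem with small discs around the vertices removed, and let their radii tend to zero. This gives

$$\int_\Delta\operatorname{div}u^\varepsilon\,dz=\lambda\varepsilon\tag{S5}$$

for a constant $\lambda\ne0$. The same argument for $\dot u=\partial u^\varepsilon/\partial\varepsilon|_{\varepsilon=0}$ gives $\int_\Delta\operatorname{div}\dot u\,dz=\lambda$. By (S4), $z_1\operatorname{div}\dot u$ is the derivative of $N(u^\varepsilon)$ at $\varepsilon=0$, so $\operatorname{div}\dot u$ has compact support in $\Omega$.

**Step 4: correction in the interior.** Let $H_0^n(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in the Sobolev space $H^n(\Omega)$. We use Bogovskii's theorem (20): on a bounded Lipschitz domain, every function in $H_0^n$ with integral zero is the divergence of a vector field in $H_0^{n+1}$.

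For fields $v\in H_0^5(\Omega)$ with $\sum_kv_k=0$, extended by zero, put

$$\Psi(\varepsilon,v)=N(u^\varepsilon+v)|_\Omega.$$

The space $H^4(\Omega)$ is a Banach algebra embedded in $C(\overline\Omega)$, and $F$ is smooth near the compact set $(T_2,T_3)(\overline\Omega)$. Hence $\Psi$ is a smooth map from a neighbourhood of the origin into $H^4(\Omega)$. It takes values in $H_0^4(\Omega)$: this holds for $v\in C_c^\infty(\Omega)$ by Step 3, and for general $v$ by continuity. By (S4), its derivative at the origin is

$$(\varepsilon,v)\mapsto z_1(\varepsilon\operatorname{div}\dot u+\operatorname{div}v).$$

This map is onto $H_0^4(\Omega)$. Indeed, given $y\in H_0^4(\Omega)$, choose $\varepsilon=\lambda^{-1}\int_\Omega y/z_1\,dz$ and apply Bogovskii's theorem to $y/z_1-\varepsilon\operatorname{div}\dot u$.

By the implicit function theorem in Hilbert spaces, the zero set of $\Psi$ near the origin is a smooth manifold whose tangent space is the kernel of this derivative. Let $\bar v$ be a non-zero, smooth, divergence-free field with compact support in $\Omega$, such as the rotated gradient of a bump function. Then $(0,\bar v)$ lies in the kernel, so there is a smooth curve of zeros with

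$$\varepsilon_t=O(t^2),\qquad v_t=t\bar v+O(t^2)\ \text{ in }H_0^5(\Omega).$$

Take $u=u^{\varepsilon_t}+v_t$. Then $N(u)=0$ on all of $\Delta$.

We check the hypotheses of Lemma 4. Since $H^5$ embeds in $C^3$ in two dimensions, $u$ is $C^3$, and $\eta$ is continuous, supported in $\overline\Omega$, and uniformly $O(t)$. The $\pi_k$ are therefore continuous and positive for small $t$. The field $h$ vanishes outside $\overline\Omega$ and the channels, and in particular near the midpoints of the sides. In the channel at vertex 3, $h_3=0$ and all ratios $z_j/z_1$ and $z_j/z_2$ are bounded below. The other channel is symmetric, and on $\overline\Omega$ all ratios are bounded below.

Lemma 4 thus gives a mean-calibrated population whose ROC surface is contained in its mROC surface.

**Step 5: equality of the surfaces.** We can write $T(z)+h(z)=T(\Phi(z))$ for a continuous map $\Phi:\Delta\to\Delta$. Identify $\Delta$ with $\mathbb R^2$ through the coordinates $(\log(z_1/z_3),\log(z_2/z_3))$. Then $\Phi$ moves points by a bounded distance:

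- On $\overline\Omega$, this follows from compactness.
- In the channel at vertex 3, $\Phi$ keeps $z_1/z_2$ in $[1,2]$ and preserves $z_3/z_1+z_3/z_2=\kappa/\tau$. The other channel is symmetric.
- Elsewhere, $\Phi$ is the identity.

For any $y\in\mathbb R^2$, the map $x\mapsto y+x-\Phi(x)$ therefore sends a closed ball centred at $y$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(x)=y$. Thus $\Phi$ is onto, and the two surfaces are equal.

**Step 6: the sizes of $D$ and $L$.** The log-loss gap is finite because $\pi(s)-s$ has compact support in $\Delta$. Write $(Z_1,Z_2,Z_3)=Gz$, where $G=Z_1+Z_2+Z_3$. Then $z$ has density 2 on $\Delta$, is independent of $G$, and $E(1/G)=1/2$. Lemma 2, (S5) and $\int\operatorname{div}v_t\,dz=0$ give

$$D=\int_\Delta\sum_k|\partial_ku_k|\,dz,\qquad L=-\int_\Delta\operatorname{div}u\,dz=-\lambda\varepsilon_t=O(t^2).$$

On $\Omega$, we have $\partial_ku_k=t\,\partial_k\bar v_k+O(t^2)$ uniformly. If $\partial_k\bar v_k$ vanishes identically, then $\bar v_k$ is constant along lines through vertex $k$, and hence zero because its support is compact. Since $\bar v\ne0$, this cannot happen for all $k$. Therefore $D\ge ct$ for small $t>0$. As $B^+=0$, Theorem 2(a) then forces $L>0$.

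Finally, let $K>3$. With probability $1/2$, draw an individual from the population just constructed, setting $S_k=0$ for $k>3$. Otherwise, draw $Y$ uniformly from $\{4,\dots,K\}$ and let $S$ assign probability one to $Y$. Mean calibration is preserved. The first three coordinates of both surfaces are unchanged and the remaining coordinates equal one, so the surfaces are still equal. Both $D$ and $L$ are halved. This proves Theorem 3. ∎
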